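# A SHORT PROOF OF THE VARIATIONAL PRINCIPLE IN SET OPTIMIZATION WITH DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Ekeland-type principle of Bao and Soubeyran for set-valued maps from a quasimetric space into a real linear space with a domination structure. The proof takes greedy steps whose sizes are powers of two, and it needs no intersection of nested level sets. Two examples show that the printed statement needs corrections. First, the scalarizing set must be stable under addition of the initial domination set. Second, a condition is needed to keep limits in the initial level set. It suffices that the limits in the lower semicontinuity assumption lie in this set, or that each value of the map plus the initial domination set is directionally closed. The original proof already uses the stability and the closedness, and with these corrections we obtain all of the original conclusions. With the first correction alone, we obtain a weak minimizer of the perturbed map.

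**Keywords.** Set optimization; Domination structures; Set-less relations; Variational principles; Quasimetric spaces.

**2010 Mathematics Subject Classification.** 49J53, 65K10, 90C26.

## 1. INTRODUCTION

In set optimization, the values of a map $F:X\rightrightarrows Y$ are compared as whole sets. For an ordering cone $C$, Kuroiwa's lower set-less relation [13] prefers $F(u)$ to $F(x)$ when $F(x)\subseteq F(u)+C$. A domination structure, a notion going back to Yu [17], replaces $C$ by a set $\mathscr D(x)$ that depends on the current point.

For a fixed cone, Ekeland's principle [6] was extended to this relation by Ha [8] and Qiu [15]. General frameworks were developed by Qiu [16] and by Hamel and Zălinescu [9]. For variable structures on quasimetric spaces, see [1, 2]. Our subject is the main theorem of Bao and Soubeyran [3, Theorem 3.1], which allows nonconic domination sets and nonunique limits.

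The proof in [3] follows a classical scheme, which also underlies [4, 5, 9, 16]. One builds a sequence along which certain level sets are nested, proves that its limit belongs to all of these sets, and then shows by a squeezing argument that this limit is minimal. Our objective is to remove the last two stages. We allow a step to cost up to twice what it gains, and we always take a step of largest gain among the powers of two. The gains are summable. On the other hand, a step available at the limit is available at all late terms of the sequence. Hence no step is available at the limit.

The idea of combining a greedy choice with steps that persist near a limit comes from the long orbit or empty value principle of Ivanov and Zlateva [11]; see also [10, 12]. Perturbations with a reduced constant appear in Liu and Ng [14]. Our contribution is a choice of steps that makes this idea work for set relations with nonunique limits. No result from these papers is used in our proofs.

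Read literally, [3, Theorem 3.1] is false, for two separate reasons.

1. The scalarizing set $A$ is printed as satisfying $A\subseteq\mathscr D(x_0)$. The proof of [3, Proposition 3.3] uses $A+\mathscr D(x_0)\subseteq A$ instead, and the comments in [3] treat $\mathscr D(x_0)$ as the smallest choice of $A$. We adopt the condition used in that proof. Example 3.2 refutes the printed one.
2. Lower semicontinuity is assumed "on $W_0$", the initial level set, without saying whether the limit lies in $W_0$. If it does, Theorem 3.1(a) below proves the principle with no further assumption. If it need not, Example 3.1 refutes the principle. The passage to the limit in [3, Proposition 3.2] uses directional closedness of $F(x_*)+\mathscr D(x_n)$, whereas only $\mathscr D(x_n)$ is assumed closed. Theorem 3.1(b) proves the principle when the sets $F(u)+\mathscr D(x_0)$ are directionally closed.

Section 2 collects the definitions. Section 3 contains the principle and its proof, a supplement on what remains true without (a) or (b), and the examples. Section 4 returns to the job-changing model of [3].

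## 2. BASIC DEFINITIONS AND PRELIMINARIES

We use the notions of [3], with lighter symbols for the set relations.

**Definition 2.1. (quasimetric spaces).** A *quasimetric* on $X$ is a function $q:X\times X\to[0,\infty)$ that satisfies the triangle inequality and vanishes exactly on the diagonal. A point $z$ is a *forward-limit* of $\{x_n\}$ if $q(x_n,z)\to0$. A sequence is *forward-convergent* if it has at least one forward-limit. It is *forward-Cauchy* if $\sup_{j\ge1}q(x_n,x_{n+j})\to0$.

Let $Y$ be a real linear space, let $k\in Y\setminus\{0\}$, and let $F:X\rightrightarrows Y$.

**Definition 2.2. (domination structures and set relations).** A map $\mathscr D:X\rightrightarrows Y$ is a *domination structure* if $0\in\mathscr D(x)$ and $\mathscr D(x)+\mathscr D(x)\subseteq\mathscr D(x)$ for all $x$. For $x\in X$ and $B\subseteq Y$, we write
$$
\begin{aligned}
B\preceq F(x)&\iff F(x)\subseteq B+\mathscr D(x),\\
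B\prec F(x)&\iff F(x)\subseteq B+\mathscr D(x)+(0,\infty)k.
\end{aligned}
$$
These are the relations $\le^{l,e}_{\mathscr D}$ and $<^{l,e}_{\mathscr D}$ of [3]. A sequence $\{x_n\}$ has *strictly decreasing values* if $F(x_{n+1})\prec F(x_n)$ for all $n$.

**Definition 2.3. (directional closedness).** A set $B\subseteq Y$ is *$k$-closed* if $y\in B$ whenever $y+\varepsilon_ik\in B$ for some sequence of nonnegative numbers $\varepsilon_i\to0$.

**Definition 2.4. (marginal function).** Given a nonempty set $A\subseteq Y$, the marginal function of $F$ with respect to Gerstewitz's scalarization [7] is
$$
m(x):=\inf\{r\in\mathbb R:\ y\in rk-A\text{ for some }y\in F(x)\},
$$
where $\inf\emptyset=+\infty$.

## 3. EKELAND'S VARIATIONAL PRINCIPLE

Our standing assumptions are numbered as in [3].

**(H1)** $(X,q)$, $Y$, $k$, $F$ and $\mathscr D$ are as in Section 2, and $x_0\in X$. We put
$$
F_x(u):=F(u)+q(x,u)k,\qquad W(x):=\{u\in X: F_x(u)\preceq F(x)\},\qquad W_0:=W(x_0).
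$$

**(H2)** For all $x,u\in W_0$, we have $\mathscr D(x)+[0,\infty)k\subseteq\mathscr D(x)$ and
$$
F(u)\preceq F(x)\implies\mathscr D(u)+\mathscr D(x)\subseteq\mathscr D(x).
$$

**(H3)** $A+\mathscr D(x_0)\subseteq A$, and $m(x_0)$ is finite.

**(H4)** Every forward-Cauchy sequence in $W_0$ with strictly decreasing values is forward-convergent in $X$.

**(H5)** $\tau:=\inf_{x\in W_0}m(x)>-\infty$.

**(H6)** Every sequence $\{x_n\}$ in $W_0$ that has strictly decreasing values and is forward-convergent in $X$ has a forward-limit $z\in X$ with $F(z)\preceq F(x_n)$ for all $n$.

Apart from the correction in (H3), these assumptions follow from those of [3]. We have dropped the requirement that the sets $\mathscr D(x)$ be $k$-closed. Note that $x_0\in W_0$.

For $t\in\mathbb R$, write
$$
x\xrightarrow{\,t\,}u\iff F(x)\subseteq F(u)+tk+\mathscr D(x),
$$
and think of $t$ as a gain guaranteed by moving from $x$ to $u$. Thus $u\in W(x)$ means $x\xrightarrow{q(x,u)}u$, and $F(u)\preceq F(x)$ means $x\xrightarrow{\,0\,}u$. We need three elementary rules: gains can be lowered, they add, and they are bounded.

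**Proposition 3.1.** *Let (H1)–(H3) and (H5) hold, and let $x,u\in W_0$ and $w\in X$.*

**(W1)** *If $x\xrightarrow{\,t\,}w$ and $r\le t$, then $x\xrightarrow{\,r\,}w$.*

**(W2)** *If $x\xrightarrow{\,s\,}u\xrightarrow{\,t\,}w$ and $s\ge0$, then $x\xrightarrow{s+t}w$. In particular, $W(u)\subseteq W_0$.*

**(W3)** *If $x\xrightarrow{\,t\,}u$, then $t\le m(x_0)-\tau$.*

*Proof.* Rule (W1) holds because $(t-r)k+\mathscr D(x)\subseteq\mathscr D(x)$.

In (W2), rule (W1) gives $F(u)\preceq F(x)$. Hence, by (H2),
$$
F(x)\subseteq F(w)+(s+t)k+\mathscr D(u)+\mathscr D(x)\subseteq F(w)+(s+t)k+\mathscr D(x).
$$
Taking $x=x_0$, $s=q(x_0,u)$ and $t=q(u,w)$, and using (W1) with the triangle inequality, we get $W(u)\subseteq W_0$.

In (W3), we have $x_0\xrightarrow{\,0\,}x\xrightarrow{\,t\,}u$, and so $x_0\xrightarrow{\,t\,}u$. Let $y\in F(x_0)\cap(rk-A)$, and write $y=v+tk+d$ with $v\in F(u)$ and $d\in\mathscr D(x_0)$. By (H3), $v\in(r-t)k-A$, so $\tau\le m(u)\le r-t$. The infimum of such $r$ is $m(x_0)$. $\square$

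**Theorem 3.1. (EVP with domination structure).** *Let (H1)–(H6) hold, together with one of the following conditions:*

(a) *the forward-limit in (H6) can be chosen in $W_0$;*

(b) *$F(u)+\mathscr D(x_0)$ is $k$-closed for every $u\in X$.*

*Then there exists $x_*\in X$ such that*

(i) $F_{x_0}(x_*)\preceq F(x_0)$;

(ii) $F_{x_*}(x)\not\preceq F(x_*)$ *for all* $x\in X\setminus\{x_*\}$.

*Moreover, $F(x_*)\preceq F(x_0)$ and $q(x_0,x_*)\le m(x_0)-\tau$.*

*Proof.* We first check that (b) implies (a). Let $\{x_n\}$ and $z$ be as in (H6), and let $\varepsilon>0$. For large $n$ we have $q(x_0,x_n)\ge q(x_0,z)-\varepsilon$. Since $x_0\xrightarrow{q(x_0,x_n)}x_n\xrightarrow{\,0\,}z$, rules (W2) and (W1) give
$$
F(x_0)-q(x_0,z)k+\varepsilon k\subseteq F(z)+\mathscr D(x_0).
$$
By (b), this also holds for $\varepsilon=0$, that is, $z\in W_0$.

The set $Z:=W_0$ therefore has the following two properties, and we use nothing else about it.

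**(Z1)** $\emptyset\ne Z\subseteq W_0$, and $W(x)\subseteq Z$ for all $x\in Z$.

**(Z2)** For sequences in $Z$, the forward-limit in (H6) can be chosen in $Z$.

We claim that $W(x_*)=\{x_*\}$ for some $x_*\in Z$. Suppose not. For $x,u\in Z$ and $t\in\{2^j:j\in\mathbb Z\}$, call $u$ a *$t$-step from $x$* if
$$
x\xrightarrow{\,t\,}u\qquad\text{and}\qquad q(x,u)<2t.
$$
Every $x\in Z$ admits a step: take $u\in W(x)\setminus\{x\}$ and the power of two with $t\le q(x,u)<2t$, and apply (W1). By (W3), there is a largest $t$ for which $x$ admits a $t$-step.

Start from any $x_1\in Z$, and let $x_{n+1}$ be a $t_n$-step from $x_n$ with $t_n$ as large as possible. By (W2) and (W3),
$$
t_1+\dots+t_n\le m(x_0)-\tau\qquad\text{for all }n.
$$
Thus $t_n\to0$, and $\{x_n\}$ is forward-Cauchy because $q(x_n,x_{n+1})<2t_n$. It has strictly decreasing values because $t_n>0$. By (H4) and (Z2), it has a forward-limit $z\in Z$ with $x_n\xrightarrow{\,0\,}z$ for all $n$.

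Let $u$ be a $t$-step from $z$. Then $x_n\xrightarrow{\,t\,}u$ by (W2), and
$$
q(x_n,u)\le q(x_n,z)+q(z,u)<2t\qquad\text{for all large }n.
$$
So $u$ is a $t$-step from $x_n$, and $t_n\ge t$, for all large $n$. This contradicts $t_n\to0$ and proves the claim.

Now $x_*\in W_0$ is (i), and $W(x_*)=\{x_*\}$ is (ii). The last two assertions follow from (i) by (W1) and (W3). $\square$

The next result is a supplement. It shows that (a) and (b) can be omitted unless $x_0$ is already a weak minimizer of its own perturbed map.

**Theorem 3.2. (EVP without closedness).** *Let (H1)–(H6) hold. If $F_{x_0}(p)\prec F(x_0)$ for some $p\in X$, then all conclusions of Theorem 3.1 hold. In every case, there exists $x_*\in X$ satisfying* (i) *and*

(ii′) $F_{x_*}(x)\not\prec F(x_*)$ *for all* $x\in X\setminus\{x_*\}$.

*Proof.* If no such $p$ exists, then $x_*=x_0$ satisfies (i) and (ii′). Since (i) and (ii) imply (ii′), it remains to prove the first assertion. For this it suffices to verify (Z1) and (Z2) for
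$$
Z:=\{u\in X:\ F(p)\subseteq F(u)+tk+\mathscr D(x_0)\text{ for all }t<q(p,u)\}.
$$
We have $p\in Z$ because $[0,\infty)k\subseteq\mathscr D(x_0)$. Let $u\in Z$ and $y\in F(x_0)$. For some $\eta>0$,
$$
y\in F(p)+(q(x_0,p)+\eta)k+\mathscr D(x_0).
$$
Taking $t=q(p,u)-\eta$ in the definition of $Z$, we obtain
$$
y\in F(u)+(q(x_0,p)+q(p,u))k+\mathscr D(x_0)\subseteq F(u)+q(x_0,u)k+\mathscr D(x_0).
$$
Hence $Z\subseteq W_0$.

Next let $x\in Z$, $u\in X$ and $x\xrightarrow{\,s\,}u$. By (H2), $\mathscr D(x)+\mathscr D(x_0)\subseteq\mathscr D(x_0)$. Therefore
$$
F(p)\subseteq F(u)+tk+\mathscr D(x_0)
$$
for all $t<q(p,x)+s$, and in particular for all $t<q(p,u)+s-q(x,u)$. Taking $s=q(x,u)$ gives (Z1). Taking $x=x_n$, $u=z$ and $s=0$, and letting $n\to\infty$, gives (Z2). $\square$

We now justify the two corrections. In both examples $q(x,u)=|x-u|$, the space $X$ is complete, and $\mathscr D$ is a constant closed convex cone.

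**Example 3.1. (conditions (a) and (b) cannot both be omitted).** Let $X=[0,1]$, $Y=\mathbb R$, $k=1$, $\mathscr D\equiv A=\mathbb R_+$ and $x_0=1$. Put
$$
F(x)=[x,\infty)\quad\text{for }x>0,\qquad F(0)=(0,\infty).
$$
Then $m(x)=x$, and $F(u)\preceq F(x)$ if and only if $u\le x$. So (H1)–(H6) hold, as do the printed assumptions of [3] when the limit may lie outside $W_0$. For $x>0$, the set $F_x(0)+\mathbb R_+=(x,\infty)$ does not contain $x$, and hence $W(x)=(0,x]$. Thus $W_0=(0,1]$, and no point satisfies both (i) and (ii).

**Example 3.2. (the inclusion $A\subseteq\mathscr D(x_0)$ is not enough).** Let $X=[0,\infty)$, $Y=\mathbb R^2$, $k=(1,1)$, $\mathscr D\equiv\mathbb R^2_+$, $A=[0,\infty)k$ and $x_0=0$. Put
$$
F(x)=\{(0,0),(-x,-2x)\}.
$$
Then $m\equiv0$, and $F(u)\preceq F(x)$ if and only if $u\ge x$. Also $W(x)=[x,\infty)$. All printed assumptions of [3] hold, and so do (a) and (b). Yet no point satisfies (ii).

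**Remark 3.1. (what has been simplified).** The proof in [3] goes through the nonemptiness of $\bigcap_nW(x_n)$, the descent properties of $m$ on the level sets, and a comparison of the limits of $m(x_n)$ and $\inf m(W(x_n))$. The proof of Theorem 3.1 needs neither the intersection nor the comparison, and $m$ enters only through the constant in (W3). Under (a), no limit is taken in any set inclusion. Under (b), one such limit is taken, solely to place $z$ in $W_0$.

The intersection property can in fact fail under (a). In Example 3.1, change $F(1)$ to $[2,\infty)$. Then $W_0=X$, and (H1)–(H6) and (a) hold, but $\bigcap_{n\ge2}W(1/n)=\emptyset$.

**Remark 3.2. (relation to earlier proofs).** Qiu's pre-order principle [16, Theorem 2.1] and the minimal element theorem of Hamel and Zălinescu [9, Theorem 3.7] have short proofs. However, both assume that suitable decreasing sequences have a lower bound, which for the relation $u\in W(x)$ is the intersection property above. A proof based on them must verify that assumption separately. For a fixed cone, this is done in [16, Corollary 3.6] under condition (b).

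The argument closest to ours is that of [11]; see also [12, Example 5.5 and Theorem 5.8]. There one nearly maximizes the *length* of a step. In our setting this would only show that $u$ is a second forward-limit of $\{x_n\}$, and indeed [12, Theorem 5.8] assumes a Hausdorff space. Maximizing the *gain* gives the contradiction directly. The factor $2$ absorbs the error $q(x_n,z)$, so that a step from $z$ is a step from $x_n$ without any closedness.

## 4. APPLICATION TO CHANGING JOBS

In the model of [3, Section 4], $X$ is a set of cities and $J(x)$ is the nonempty list of jobs offered in city $x$. The vector $f(j,x)\in Y$ records the dissatisfaction attached to job $j$, and $F(x)=\{f(j,x):j\in J(x)\}$. A move from $x$ to $u$ is *robustly worthwhile* if for every $j\in J(x)$ there is $j'\in J(u)$ with
$$
f(j,x)-f(j',u)-q(x,u)k\in\mathscr D(x).
$$
This says precisely that $u\in W(x)$. For finite job lists, the closedness of domination sets assumed in [3] is sufficient.

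**Corollary 4.1. (existence of robust traps).** *Let (H1)–(H6) hold, let $\mathscr D(x_0)$ be $k$-closed, and let every $J(x)$ be finite. Then there is a city $x_*$ such that the move from $x_0$ to $x_*$ is robustly worthwhile, while no move from $x_*$ to another city is.*

*Proof.* Suppose that $y+\varepsilon_ik\in F(u)+\mathscr D(x_0)$, where $0\le\varepsilon_i\to0$. Since $F(u)$ is finite, some $v\in F(u)$ satisfies $y-v+\varepsilon_ik\in\mathscr D(x_0)$ for infinitely many $i$. Hence $y\in v+\mathscr D(x_0)$. Thus (b) holds, and Theorem 3.1 applies. $\square$
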